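# Depth does not replace rank below the input dimension: sharp degree limits for lazy low-rank networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A random-feature network with low-rank bottlenecks (RF-LR) of width $N$, depth $L$ and rank $r$ trains $O(NLr)$ parameters. Aiad, Yang and Zhang argue from its infinite-width kernel that low rank costs no expressivity, and that depth and rank can be exchanged within this budget. We test these two messages at finite width. We consider ReLU networks linearized at Gaussian initialization, with inputs uniform on $\mathbb S^{d-1}$ and no bound on the coefficients.

For $N\ge d$, the model captures in expectation at most a fraction $O_k(N/d^k+r\log N/d)$ of any spherical harmonic of degree $k$, *whatever the depth*. Thus, when $r=o(d/\log N)$, its $NLr$ parameters face the same barrier as $N$ shallow random features.

Above the input dimension we find the exact degree. Let $L\ge3$ be fixed, $r=d^{\alpha}$ and $N=d^{\beta}$, with non-integers $1<\alpha<\beta$. As $d\to\infty$, the best fit to any target converges to its projection on polynomials of degree $\lfloor\alpha\rfloor+\lfloor\beta\rfloor$. This can be a full degree less than parameter counting predicts.

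**Keywords** Neural Tangent Kernel · Random Features · Low Rank · Approximation Lower Bounds · Transport Inequalities

## 1 Introduction

A linearized network can only output functions in its tangent space at initialization [3, 4]. This space is the RKHS of the finite-width neural tangent kernel (NTK). Its distance to the target is an error that no amount of data or training removes.

Aiad, Yang and Zhang [1] study the RF-LR architecture, which comes from [2], after sending the width to infinity. They state that the mean three-layer kernel has the RKHS of the shallow ReLU kernel. They also give a conditioning bound for a proxy kernel in which depth and rank enter through the product $rL$. They interpret both results in terms of the budget $O(NLr)$. That budget is finite only when $N$ is, so we ask: *which functions do the $NLr$ parameters fit, and can depth stand in for rank?*

### 1.1 Related work

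At infinite width and full rank, depth leaves the eigenvalue decay of the ReLU NTK unchanged [5]. With finite bottlenecks the network becomes a deep Gaussian process [9]. Its NTK stays random and can move during training [10, 11]. We study the linearized model throughout.

The closest work is that of Ghorbani, Mei, Misiakiewicz and Montanari [6] on two-layer networks of width $d^\beta$. Under conditions on the activation, random features fit degree $\lfloor\beta\rfloor$ and the tangent model, with $Nd$ parameters, fits degree $\lfloor\beta\rfloor+1$. Finite-sample versions appear in [7, 8]. In both models the number of parameters determines the degree. For deep tangent models, the only earlier obstruction we know that allows unrestricted coefficients is a dimension count (see [12, 17] for arguments of this type). It says nothing once $NLr\gg d^k$.

We borrow several ideas. High frequencies of the activation decouple distinct neurons in [6, 8], and our two-frequency test function parallels the condition on two Hermite coefficients in [6, Assumption 2]. Our construction uses Maurey–Barron sampling [17]. It multiplies two random-feature approximants, as Chen et al. [13] do in a quadratic model. Turning an entropy bound into a coupling is the method of Marton and Talagrand [14, 15].

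Our contributions are:

- **A barrier at every depth.** For $N\ge d$ and $r=o(d/\log N)$, fitting a fixed degree $k$ requires $N=\Omega(d^k)$, however large $L$ is (Theorem 3.1).
- **The exact degree above rank $d$.** At fixed depth $L\ge3$, with non-integer exponents $1<\alpha<\beta$, the degree is $\lfloor\alpha\rfloor+\lfloor\beta\rfloor$ (Theorem 4.1). So the rank threshold in Theorem 3.1 has the right exponent.
- **Separating examples.** Swapping $r$ and $L$ can move the relative error from $o(1)$ to $1-o(1)$. A larger budget can also fit a lower degree (Corollary 4.1).

The results concern approximation, and the proofs use no statement from [1]. Section 2 defines the model, Sections 3 and 4 state the results, and Section 5 assembles the proof of Theorem 4.1.

## 2 Network definition and tangent space

### 2.1 RF-LR architecture

Let $L\ge2$, $d_0=d$, $d_1=\dots=d_{L-1}=r$ and $d_L=1$. Set $h^0(x)=x$ and

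$$h^\ell(x)=\sqrt{\frac{2}{Nd_\ell}}\sum_{j=1}^N a_j^\ell\,\sigma\big(w_j^\ell\cdot h^{\ell-1}(x)\big)+c^\ell ,\tag{1}$$

where $\sigma(z)=\max(z,0)$ and $\sigma'=\mathbf 1_{(0,\infty)}$.

**Training policy.** The vectors $w_j^\ell\in\mathbb R^{d_{\ell-1}}$ and $a_j^\ell\in\mathbb R^{d_\ell}$ start as independent standard Gaussians, and $c^\ell=0$. Only $a$ and $c$ are trained. By homogeneity, this is the edge-of-chaos network of [1] up to a constant rescaling of each layer.

### 2.2 Assumptions

Inputs follow the uniform law $\mu$ on $\mathbb S^{d-1}$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the norm of $L^2(\mu)$. Sections 4 and 5 use the following scaling.

**Assumption 2.1 (Polynomial scaling).** The depth $L\ge2$ is fixed, $d\to\infty$, $r=d^{\alpha+o(1)}$ and $N=d^{\beta+o(1)}$, where $1<\alpha<\beta$ are not integers. We put $p=\lfloor\alpha\rfloor$ and $q=\lfloor\beta\rfloor$.

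Under this assumption, statements hold for large $d$, and constants $c,C>0$ do not depend on $d$. The symbol $\Lambda$ denotes a fixed power of $\log d$ that may change from line to line.

### 2.3 Tangent space and harmonic decomposition

Define the features, Jacobians and backward fields by

$$\psi_j^\ell=\sigma(w_j^\ell\cdot h^{\ell-1}),\qquad J^\ell=\sqrt{\frac2{Nd_\ell}}\sum_j\sigma'(w_j^\ell\cdot h^{\ell-1})\,a_j^\ell w_j^{\ell\top},\qquad u^\ell=(J^L\cdots J^{\ell+1})^\top ,$$

with $u^L=1$. Let $V_\ell=\operatorname{span}_j\psi^\ell_j$.

**Definition 2.1 (Tangent space).** Given $M_j^\ell,b^\ell\in\mathbb R^{d_\ell}$, put $\delta^0=0$ and

$$H^\ell=\sum_jM_j^\ell\psi_j^\ell,\qquad \delta^\ell=J^\ell\delta^{\ell-1}+H^\ell+b^\ell .\tag{2}$$

The tangent space $\mathcal T$ consists of all the functions $\delta^L=\sum_\ell u^\ell\cdot(H^\ell+b^\ell)$.

This space contains the initial network, and hence every output of the linearized model. Giving the layers different positive weights in the kernel does not change it.

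Let $P_k$ project onto the space $\mathcal H_k$ of spherical harmonics of degree $k$. Its dimension satisfies $D_k\sim d^k/k!$ for fixed $k$.

**Lemma 2.1 (Captured fraction).** *Let $\mathcal S$ be a random closed subspace of $L^2(\mu)$ with $O(d)$-invariant law, such as $\mathcal T$. For every $f\in L^2(\mu)$,*

$$\mathbb E\|P_{\mathcal S}f\|^2=\sum_k\eta_k(\mathcal S)\|P_kf\|^2,\qquad \eta_k(\mathcal S):=\frac{\mathbb E\operatorname{tr}(P_kP_{\mathcal S})}{D_k}.$$

*Proof.* The operator $\mathbb EP_{\mathcal S}$ commutes with $O(d)$, and the $\mathcal H_k$ are inequivalent irreducible representations. Apply Schur's lemma. □

For a unit target in $\mathcal H_k$, the best squared error therefore has mean $1-\eta_k$.

We also use the feature map $\Phi_k=D_k^{-1/2}(Y_1,\dots,Y_{D_k})$, built from an orthonormal basis of $\mathcal H_k$. It satisfies $\Phi_k(x)\cdot\Phi_k(x')=G_k(x\cdot x')$, where the Gegenbauer polynomial $G_k$ has degree $k$ and $|G_k|\le G_k(1)=1$ on $[-1,1]$. The Markov brothers' inequality gives $|G_k'|\le k^2$, so $\Phi_k$ is $k$-Lipschitz.

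## 3 A barrier at every depth

Write $h=h^1$. Let $\mathcal M$ be the closure of the set of square-integrable functions

$$F_0(h(x))+\sum_{j=1}^NF_j(h(x))\,\psi_j^1(x),\qquad F_j:\mathbb R^r\to\mathbb R\ \text{ measurable}.\tag{3}$$

Every $u^\ell$, and every $\psi_j^\ell$ with $\ell\ge2$, is a function of $h$. Hence $\mathcal T\subset\mathcal M$ at every depth.

**Theorem 3.1 (Depth-free lower bound).** *There is an absolute constant $C$ such that, for all $N\ge d\ge2$, $r\ge1$, $L\ge2$ and $k\ge1$,*

$$\eta_k(\mathcal T)\le\eta_k(\mathcal M)\le\frac{2(N+1)}{D_k}+Ck^2\,\frac{r\log N}{d}.$$

The theorem rests on the fact that the exact value of the first bottleneck barely changes the law of the input. Let $\mu_s$ be the law of $x$ given the weights and $h(x)=s$. Let $W_2$ be the Euclidean Wasserstein distance.

**Proposition 3.1 (Fibers of a random bottleneck).** *For $N\ge d\ge2$, we have $\mathbb E\,W_2^2(\mu_{h(x)},\mu)\le Cr\log N/d$, where the mean is over $x$ and the weights.*

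*Proof of both statements.* See Appendix A. □

**Scope of the bound.** The $F_j$ in (3) may depend on the target. So the bound persists if everything after the first bottleneck is replaced by any architecture and trained in any way. Only the first readout needs to be linearized.

## 4 Rank scaling of the RF-LR tangent space

### 4.1 Main results

**Theorem 4.1 (Exact degree).** *Under Assumption 2.1,*

$$\sup_{k>p+q}\eta_k(\mathcal T)\le C\Big(\frac r{d^{p+1}}+\frac N{d^{q+1}}\Big)\longrightarrow0 .\tag{4}$$

*If also $L\ge3$, then $\eta_k(\mathcal T)\to1$ for every $k\le p+q$, and*

$$\sup_{\|f\|\le1}\mathbb E\,\big\|P_{\mathcal T}f-P_{\le p+q}f\big\|^2\longrightarrow0 .\tag{5}$$

*Proof.* See Section 5. □

Parameter counting allows degree $\lfloor\alpha+\beta\rfloor$. The model falls one degree short when the fractional parts of $\alpha$ and $\beta$ add up to more than $1$.

**Corollary 4.1 (The budget does not determine the degree).** *Round all sizes to integers and let $d\to\infty$.*

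- *(**Depth and rank do not commute**) Take $N=d^{3/2}$. If $(r,L)=(d^{5/4},3)$, then $\eta_2(\mathcal T)\to1$. If $(r,L)=(3,d^{5/4})$, then $\eta_2(\mathcal T)\to0$. The second conclusion also holds for $r=d^{0.99}$ and any $L$.*
- *(**More parameters can fit less**) Take $L=3$. For $(r,N)=(d^{1.1},d^{2.1})$ there are $\Theta(d^{3.2})$ parameters and $\eta_3(\mathcal T)\to1$. For $(r,N)=(d^{1.8},d^{1.9})$ there are $\Theta(d^{3.7})$ parameters and $\eta_3(\mathcal T)\to0$.*

*Proof.* Use Theorem 3.1 when $r<d$, and Theorem 4.1 otherwise. □

## 5 Why rank and width are rounded separately

**Roadmap.** Layer $\ell<L$ contributes products of $r$ backward fields with $N$ features. We show that the layers cannot cancel one another, apart from a few directions. We then show that the degree-$k$ part of a product comes almost entirely from parts of degrees $i$ and $k-i$. When $k=p+q+1$, every such split has too few backward fields or too few features. Assumption 2.1 holds throughout this section.

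### 5.1 Absence of cancellation

Call a perturbation in (2) *admissible* if $b^\ell=0$ and $a_j^\ell\cdot M_j^\ell=0$ for all $\ell,j$. This forces $M^L=0$. Admissible perturbations give a subspace $\mathcal T_0\subset\mathcal T$ of codimension at most $2LN$.

**Proposition 5.1.** *With probability $1-O(1/d)$, every admissible perturbation satisfies $\sum_{\ell<L}\|H^\ell\|^2\le\Lambda\|\delta^L\|^2$.*

*Proof.* See Appendix C. □

### 5.2 An approximate product rule

Let $(e_j^\ell)_j$ be the Gram–Schmidt orthonormal basis of $V_\ell$.

**Proposition 5.2.** *Fix $k$ and $\ell<L$. There is a random subspace $S_\ell\subset\mathcal H_k$ such that*

$$\dim S_\ell\le\sum_{i=0}^k\min(r,d^i)\min(N,d^{k-i}),\qquad \mathbb E\sum_{a\le r}\sum_j\operatorname{dist}\big(P_k(u_a^\ell e_j^\ell),S_\ell\big)^2\le\Lambda\frac{rN}d .$$

*Proof.* See Appendix D. □

### 5.3 The matching construction

**Proposition 5.3.** *If $L\ge3$ and $k\le p+q$, then $\mathbb E\operatorname{dist}(d^{k/2}x_1\cdots x_k,\mathcal T)^2\to0$.*

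*Proof.* See Appendix E. □

### 5.4 Proof of Theorem 4.1

For $k\ge p+q+2$, we have $\dim\mathcal T\le Lr(N+1)$ and $D_k\ge cd^{p+q+2}$. This gives the bound in (4).

Let $k=p+q+1$ and $S=\sum_{\ell<L} S_\ell$. In the bound on $\dim S_\ell$, a term with $i\le p$ is at most $d^pN$. A term with $i>p$ has $k-i\le q$, so it is at most $rd^q$.

Work on the event of Proposition 5.1. Every $F\in\mathcal T_0$ is a combination of the products $u_a^\ell e_j^\ell$. Its coefficient vector depends linearly on $F$ and has squared norm at most $\Lambda\|F\|^2$. Therefore

$$\begin{aligned}\operatorname{tr}(P_kP_{\mathcal T})&\le2LN+\dim S+\|(P_k-P_S)P_{\mathcal T_0}\|_{\rm HS}^2\\&\le2LN+\dim S+\Lambda\sum_{\ell,a,j}\operatorname{dist}\big(P_k(u_a^\ell e_j^\ell),S\big)^2 .\end{aligned}$$

Off that event the trace is at most $D_k$. Taking means and using Proposition 5.2,

$$\eta_k(\mathcal T)\le C\Big(\frac1d+\frac N{d^{q+1}}+\frac r{d^{p+1}}\Big)+\Lambda\,\frac r{d^{p+1}}\cdot\frac N{d^{q+1}} .$$

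Both ratios are polynomially small and exceed $1/d$, so (4) follows.

The function $d^{k/2}x_1\cdots x_k$ lies in $\mathcal H_k$, and its norm tends to $1$. For $L\ge3$, Proposition 5.3 and Lemma 2.1 thus give $\eta_k\to1$ for $k\le p+q$. Finally,

$$P_{\mathcal T}f-P_{\le p+q}f=P_{\mathcal T}P_{>p+q}f-(I-P_{\mathcal T})P_{\le p+q}f .$$

Applying Lemma 2.1 to each term gives (5). □

## 6 Conclusion and discussion

For approximation by linearized RF-LR networks on the sphere, the three factors of $NLr$ play different roles. When $r=o(d/\log N)$ and $N\ge d$, the width alone imposes a barrier that no depth removes. In the polynomial regime above rank $d$, at fixed depth $L\ge3$, each whole power of $d$ in the rank or the width adds one degree. These results do not contradict statements about $N\to\infty$ at fixed $d$. They limit what such statements imply about a finite budget.

We have not treated integer exponents, growing depth with $r>d$, or the data and time needed to reach the best fit. For $r<d$ we prove the barrier but do not classify the degrees below it. Parity should matter there, because the first-layer features have no odd harmonics beyond degree one.

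## A Proofs for the depth-free bound

Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. Within a layer, $A$ has columns $a_j$, $W$ has rows $w_j$, and $D$ is the diagonal $0/1$ matrix of active neurons.

### A.1 Proof of Proposition 3.1

*Proof sketch.* The bottleneck carries $O(r\log N)$ nats about a slightly noisy copy of the input. Talagrand's inequality $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$ [15] turns this into a coupling.

*Proof.* Since $W_2\le2$ on the sphere, we may assume $r\le d/4$. Take independent $Y,Z\sim\gamma$ and set

$$X=\sqrt{1-1/d}\;Y+Z/\sqrt d,\qquad x=X/|X|,\qquad s=h(x).$$

**Step 1: the Jacobian.** Let $E$ embed $\mathbb R^r$ as the first $r$ coordinates of $\mathbb R^d$. The derivative of $s$ in the first $r$ coordinates of $X$ is

$$\sqrt{2/(Nr)}\;|X|^{-1}AB,\qquad B=DW(I-xx^\top)E .$$

Let $\Delta$ be the absolute value of its determinant, and let $\mathcal G=\{\Delta\ge N^{-4r},\ |s|\le\sqrt d\}$. We claim that $\mathbb P(\mathcal G^c)\le Cr/d$.

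We have $\mathbb E|s|^2=1$. By Markov's and Chebyshev's inequalities, the following hold outside probability $Cr/d$: $|s|\le\sqrt d$, $|X|\le d$, $|E^\top x|^2\le1/2$, and at least $r$ neurons are active.

Given $x$, the matrix $D$ depends only on $Wx$, which is independent of $W(I-xx^\top)$. The active rows of $B$ are thus independent Gaussians with covariance $I-E^\top xx^\top E$, whose determinant is at least $1/2$.

Write $B=QR$, where $Q$ has $r$ orthonormal columns. Keeping only $r$ active rows shows that $|\det R|\ge|\det Z_1|/\sqrt2$ for a standard Gaussian $r\times r$ matrix $Z_1$. The matrix $Z_2=AQ$ is also standard Gaussian. Each $|\det Z_i|$ is a product of $r$ chi variables, so it is at least $d^{-r}$ outside probability $r/d$. In that case $\Delta\ge(2/(Nr))^{r/2}d^{-3r}/\sqrt2\ge N^{-4r}$, which proves the claim.

**Step 2: a density bound.** Fix the weights from now on. Condition on $Y$ and on the last $d-r$ coordinates of $X$. The remaining block $\zeta\in\mathbb R^r$ has density at most $d^{r/2}$.

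The neurons cut $\mathbb R^r$ into at most $(N+1)^r$ open cells. In one cell, prescribing $s$ imposes $r$ affine equations on $(\zeta,|X|)\in\mathbb R^{r+1}$, and this point also lies on a quadric. If some solution has $\Delta\ne0$, the affine equations define a line. So each cell contains at most two solutions with $\Delta\neq0$.

By the area formula, the law of $(s,Y)$ restricted to $\mathcal G$ has a density $\pi(s,y)$ with respect to $ds\otimes\gamma$, and

$$\pi(s,y)\le K:=2(N+1)^rN^{4r}d^{r/2}.$$

Its marginal $\pi(s)$ is supported on a ball of volume at most $v=(2\sqrt d)^r$. The law of $Y$ given $s$ and $\mathcal G$ has relative entropy at most $\log(K/\pi(s))$ with respect to $\gamma$. Since $\pi\log(1/(v\pi))\le1/v$,

$$\int\pi(s)\log\frac K{\pi(s)}\,ds\le\log(Kv)+1\le Cr\log N .$$

**Step 3: the coupling.** Apply Talagrand's inequality conditionally on $s$ and $\mathcal G$, and use an independent Gaussian on $\mathcal G^c$. This produces $X'\sim\gamma$, independent of $s$, with $\mathbb E[|Y-X'|^2;\mathcal G]\le Cr\log N$.

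Put $x'=X'/|X'|$. We have $\mathbb E|X-Y|^2\le2$ and $\mathbb E|x-X/\sqrt d|^2\le2/d$, and the latter bound also holds for $x',X'$. Hence

$$\mathbb E|x-x'|^2\le4\,\mathbb P(\mathcal G^c\mid\text{weights})+Cr\log N/d .$$

Given $s$, the pair $(x,x')$ couples $\mu_s$ and $\mu$. Averaging over the weights finishes the proof. □

### A.2 Proof of Theorem 3.1

Fix the weights. Let $F$ be an $\mathbb R^{D_k}$-valued function whose coordinates have the form (3). On the fiber $h(x)=s$, it takes values in a subspace $E_s$ of dimension at most $N+1$. Let $\Pi_s$ be the orthogonal projection onto $E_s$.

The function $|\Pi_s\Phi_k|$ is $k$-Lipschitz. Since $\mathbb E_\mu\Phi_k\Phi_k^\top=I/D_k$, its norm in $L^2(\mu)$ is at most $\sqrt{(N+1)/D_k}$. Its norm in $L^2(\mu_s)$ is therefore at most $\sqrt{(N+1)/D_k}+kW_2(\mu_s,\mu)$. Cauchy–Schwarz gives

$$\langle F,\Phi_k\rangle^2\le\|F\|^2\Big(\frac{2(N+1)}{D_k}+2k^2\,\mathbb E_sW_2^2(\mu_s,\mu)\Big).$$

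The supremum of the left side over $\|F\|\le1$ is $\|P_{\mathcal M}\Phi_k\|^2=\operatorname{tr}(P_kP_{\mathcal M})/D_k$. Now average over the weights and use Proposition 3.1. □

## B Notation and standing estimates

Assumption 2.1 holds from here on. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(d^{-m})$ for every $m$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Put $\hat h=h/|h|$, with $\hat0=0$. A pair $x,x'$ is *$\ell$-good* if $|h^\ell(x)|,|h^\ell(x')|\in[\frac12,2]$ and $|\hat h^\ell(x)\cdot\hat h^\ell(x')|\le1-c_0$.

**Lemma B.1.** *For some $c_0>0$ and all $\ell<L$:*

1. *W.o.p., in every layer, all weight entries are at most $\log d$ in modulus and $\|W\|_{\rm op}\le3\sqrt N$. Moreover $\sup_x\|J^\ell(x)\|_{\rm op}\le\Lambda$, and $h^\ell$ is $\Lambda$-Lipschitz on $\mathbb R^d$.*
2. *Each fixed pair of unit vectors with $|x\cdot x'|\le\frac12$ is $\ell$-good w.o.p., uniformly in the pair. Also $|h^\ell(x)|\to1$ in every $L^m$.*
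3. *Given layers $1,\dots,\ell$, we have $\mathbb E|u^\ell(x)|^2\le r$.*

*Proof.* (1) The first two bounds are standard Gaussian estimates. Given $W$ and a pattern $D$, the matrix $\sqrt{2/(Nr)}ADW$ has $r$ independent Gaussian rows of length at most $r$, with covariance at most $18I/r$. Its norm exceeds $C\log d$ with probability at most $e^{-r\log^2d}$. Take a union bound over the at most $(N+1)^r$ patterns. Each layer map is continuous and piecewise linear with these Jacobians, which gives the Lipschitz bound.

(2) In each layer, apply Bernstein's inequality first over $w$ and then over $a$. W.o.p. the norms change by $o(1)$, and a cosine $\rho$ becomes

$$\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)/\pi+o(1).$$

The limiting map is continuous and sends $[-1,1)$ into $[0,1)$. The norms have bounded moments of every order, which gives the convergence in $L^m$.

(3) For fixed input to a layer and fixed $v$, the symmetry $w\mapsto-w$ gives $\mathbb E|Jv|^2\le|v|^2$. Iterate, and sum over a basis of $\mathbb R^r$. □

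**Lemma B.2 (Decoupling).** *Let $\chi(x)$ be a function of $w_j^\ell$ and $h^{\ell-1}(x)$, bounded by a constant. Suppose $|\mathbb E_{w_j^\ell}\chi(x)\chi(x')|\le\theta$ on $(\ell-1)$-good pairs. If the random function $\varphi$ does not involve $w_j^\ell$, then*

$$\mathbb E\langle\chi,\varphi\rangle^2\le(\theta+\mathrm{negl})\,(\mathbb E\|\varphi\|^4)^{1/2}.$$

*Proof.* The mean over $w_j^\ell$ is at most $\|\varphi\|^2$ times the $L^2(\mu\otimes\mu)$ norm of the kernel $\mathbb E_{w_j^\ell}\chi(x)\chi(x')$. An independent uniform pair is good w.o.p., so this norm has second moment at most $\theta^2+\mathrm{negl}$. Apply Cauchy–Schwarz. □

## C Proof of Proposition 5.1

*Proof sketch.* We test each layer against a copy of its Jacobian in which $\sigma'$ is replaced by a rapidly oscillating function. Distinct neurons then decouple, up to negligible multiples of the coefficient norm. A polynomial lower bound on the feature Gram matrix absorbs these errors.

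**Lemma C.1.** *With probability $1-O(1/d)$, we have $\|\sum_jm_j\psi_j^\ell\|\ge d^{-C}|m|$ for all $\ell<L$ and $m\in\mathbb R^N$.*

*Proof.* Fix $\ell$ and $j$. Let $z(x)=w_j^\ell\cdot h^{\ell-1}(x)$ and $\tau=1/(Nd)$, and let $P'$ project onto the span of the other features in this layer. It suffices to show $\|\psi_j-P'\psi_j\|\ge d^{-C}$ outside probability $O(\tau)$.

**Step 1: the neuron changes sign.** Draw $n=d^{C_0}$ independent inputs. W.o.p. all pairs are $(\ell-1)$-good. Slepian's inequality then gives, for independent standard normals $Z_i$,

$$\mathbb P_{w_j}\big(\max_iz(x_i)<1\big)\le\mathbb P\big(\sqrt{1-c_0}\,Z_0+\sqrt{c_0}\max_{1\le i\le n}Z_i<2\big)\le n^{-c_0/4}.$$

The last inequality follows by splitting on the event $\max_iZ_i\ge\sqrt{\log n}$.

If $\mu(z\ge1)<1/n$, all $n$ inputs miss $\{z\ge1\}$ with probability at least $1/4$. For large $C_0$, it follows that $\mu(z\ge1)\ge1/n$ outside probability $\tau$. By symmetry the same holds for $\mu(z\le-1)$.

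Let $0<\varepsilon<1$ and clamp $z$ to $[\varepsilon/2,\varepsilon]$. The clamped function has variance at least $\varepsilon^2/(4n^2)$. W.o.p. $z$ is $d^C$-Lipschitz, so the Poincaré inequality on the sphere gives

$$\mu(\varepsilon/2<z<\varepsilon)\ge2\varepsilon^2d^{-C_1},$$

with $C_1$ independent of $\varepsilon$.

**Step 2: isolating the kink.** Let $\chi$ take the values $-1,3,-3,1$ on the four consecutive intervals of length $\varepsilon$ that make up $(-3\varepsilon,\varepsilon]$, and let it vanish elsewhere. Then $\langle\psi_j,\chi(z)\rangle\ge\varepsilon^3d^{-C_1}$.

Integration against $\chi$ takes a third difference. On a good pair, $(z(x),z(x'))$ has a Gaussian density with bounded derivatives. Hence $|\mathbb E_{w_j}\chi(z(x))\chi(z(x'))|\le C\varepsilon^8$.

Take $\varepsilon$ to be a fixed negative power of $d$. Lemma B.2, applied to an orthonormal basis of the range of $P'$, gives $\mathbb E\|P'\chi(z)\|^2\le CN\varepsilon^8$. Also $\|\psi_j\|\le d^C$ w.o.p. So, outside probability $O(\tau)$,

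$$3\|\psi_j-P'\psi_j\|\ge\langle\psi_j,\chi(z)\rangle-\langle\psi_j,P'\chi(z)\rangle\ge\varepsilon^3d^{-C_1}-\varepsilon^4d^{C_2},$$

with $C_2$ independent of the chosen power. Take $\varepsilon=d^{-C_1-C_2-1}$. □

**Lemma C.2.** *W.o.p., for $2\le\ell\le L$ and all admissible $M$,*

$$\|\delta^{\ell-1}\|^2\le\Lambda\|\delta^\ell\|^2+\mathrm{negl}\,|M|^2 .$$

*Proof.* Drop the index $\ell$ from the weights. Write $\delta=\delta^{\ell-1}$, $\hat h=\hat h^{\ell-1}$ and $z_j=w_j\cdot\hat h$. With $\omega=\log d$, set

$$\chi(z)=4\sin(2\omega z)-\sin(\omega z),\qquad \Xi=\sqrt{\frac2{Nd_\ell}}\sum_ja_j\,\chi(z_j)\,(w_j\cdot\delta).$$

**Step 1: distinct neurons.** The Gaussian characteristic function gives $|\mathbb E_{w_j}\chi(z_j(x))\chi(z_j(x'))|\le25e^{-c_0\omega^2}$ on good pairs. This is negligible.

Expand $\langle\delta^\ell,\Xi\rangle$ and $\|\Xi\|^2$ as double sums over neurons $i,j$. In the terms with $i\ne j$, expand $\delta$ in the entries of $M$, and expand $w_j\cdot\delta$ in coordinates. This gives polynomially many terms. Each is a product of two entries of $M$, some weight entries, and a factor $\langle\chi(z_j),\varphi\rangle$. Here $\varphi$ involves neither $M$ nor $w_j$, and has polynomially bounded moments. By Lemma B.2 and Markov's inequality, w.o.p. these terms total at most $\mathrm{negl}\,|M|^2$, simultaneously for all $M$.

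The terms with $i=j$ in $\langle H^\ell,\Xi\rangle$ vanish, because $a_j\cdot M_j=0$. Put $\tau_j=|a_j|^2/d_\ell$, which is at most $\log^2d$ w.o.p. Using also $\|W\|_{\rm op}\le3\sqrt N$, we obtain, up to errors $\mathrm{negl}\,|M|^2$,

$$\|\Xi\|^2\le\Lambda\|\delta\|^2,\qquad\langle\delta^\ell,\Xi\rangle=2\,\mathbb E_x[\delta^\top B\delta],\qquad B(x)=\frac1N\sum_j\tau_j\,\sigma'(z_j)\chi(z_j)\,w_jw_j^\top .$$

**Step 2: positivity of $B$.** Let $\phi$ be the standard normal density. For $\hat h\neq0$,

$$\mathbb E_w[\sigma'(z)\chi(z)ww^\top]=\kappa_0(I-\hat h\hat h^\top)+\kappa_2\hat h\hat h^\top,\qquad\kappa_i=\int_0^\infty z^i\chi(z)\phi(z)\,dz .$$

For a Schwartz function $g$, integration by parts gives

$$\int_0^\infty g(z)\sin(\omega z)\,dz=g(0)/\omega-g''(0)/\omega^3+O(\omega^{-5}).$$

Hence $\kappa_0\sim\phi(0)/\omega$ and $\kappa_2\sim\phi(0)/\omega^3$. The two frequencies in $\chi$ were chosen to make both positive.

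Condition on the lower layers and on the $a_j$. W.o.p. the $\tau_j$ average at least $1/2$. For fixed $x$, Bernstein's inequality on a $1/4$-net of $\mathbb S^{r-1}$ gives $\|B-\mathbb E_wB\|_{\rm op}\le\Lambda\sqrt{r/N}$ w.o.p. Since $\alpha<\beta$, we get $B(x)\succeq I/\Lambda$ w.o.p.

By Fubini's theorem, w.o.p. this holds outside a set of inputs of negligible measure. On that set, $\|B\|_{\rm op}\le d^C$ and $|\delta|\le d^C|M|$ by Lemma B.1(1). Therefore

$$\langle\delta^\ell,\Xi\rangle\ge\|\delta\|^2/\Lambda-\mathrm{negl}\,|M|^2 .$$

Combine this with $2\langle\delta^\ell,\Xi\rangle\le t\|\delta^\ell\|^2+\|\Xi\|^2/t$, where $t$ is a sufficiently large power of $\log d$. □

*Proof of Proposition 5.1.* Iterating Lemma C.2 gives $\|\delta^\ell\|^2\le\Lambda\|\delta^L\|^2+\mathrm{negl}\,|M|^2$ for all $\ell$. Since $H^\ell=\delta^\ell-J^\ell\delta^{\ell-1}$, Lemma B.1(1) gives the same bound for $\sum_{\ell<L}\|H^\ell\|^2$. By Lemma C.1 and $M^L=0$, we have $|M|^2\le d^C\sum_{\ell<L}\|H^\ell\|^2$. This absorbs the error term. □

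## D Proof of Proposition 5.2

*Proof sketch.* Gaussian smoothing almost commutes with multiplying a backward field by a feature. The defect is a covariance, which the Poincaré inequality bounds. The $k$-th Taylor coefficient in the smoothing parameter gives the product rule.

*Proof.* Write $u=u^\ell$, $h=h^\ell$ and $e=(e_j^\ell)_j$. Extend $u$ and $e$ to $\mathbb R^d$ as homogeneous functions of degree $0$. Let $Q_i$ project onto the $i$-th Hermite chaos of $L^2(\gamma)$, which has dimension at most $d^i$.

For $|t|\le\frac12$, let $\nu_y=\mathcal N(ty,(1-t^2)I)$. Mehler's formula reads $T_tF(y):=\int F\,d\nu_y=\sum_it^iQ_iF(y)$. Define

$$C_t=T_t(u\otimes e)-T_tu\otimes T_te=\sum_mt^mR_m,\qquad R_m=Q_m(u\otimes e)-\sum_{i=0}^mQ_iu\otimes Q_{m-i}e .$$

We use the norm $\|R\|_*=\big(\mathbb E(\int|R|\,d\gamma)^2\big)^{1/2}$. Cauchy–Schwarz and Lemma B.1(3) give $\|R_m\|_*\le2\sqrt{rN}$.

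**Step 1: the covariance is small.** Condition on layers $1,\dots,\ell$, which determine $e$ and $h$. Let $\mathbb E'$ average over the remaining layers.

We have $u=U(\hat h)$, where $U$ depends only on those remaining layers and $U(0)=0$. The kernel $\mathbb E'\,U(s)\cdot U(s')$ on $\mathbb S^{r-1}$ is positive semidefinite and rotation invariant. It is continuous by dominated convergence, because $U$ is almost surely constant near any given point. Schoenberg's theorem [16] therefore expands it in the Gegenbauer polynomials of $\mathbb S^{r-1}$:

$$\mathbb E'\,U(s)\cdot U(s')=\sum_m\lambda_mG_m(s\cdot s'),\qquad\lambda_m\ge0,\quad\sum_m\lambda_m\le r .$$

In this step $\Phi_m$ denotes the feature map of $\mathbb S^{r-1}$, with $\Phi_m(0)=0$. Put $\bar e_j=e_j-\int e_j\,d\nu_y$. Since $C_t(y)$ is the covariance of $u$ and $e$ under $\nu_y$,

$$\mathbb E'|C_t(y)|^2=\sum_{j,m}\lambda_m\Big|\int\Phi_m(\hat h)\,\bar e_j\,d\nu_y\Big|^2\le r\,\epsilon(y)\,T_t(|e|^2)(y).\tag{6}$$

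Here $\epsilon(y)\le1$ is the supremum over $m$ of the operator norm of the covariance of $\Phi_m(\hat h)$ under $\nu_y$.

We claim that $\epsilon(y)$ has mean at most $\Lambda/d$, over $y\sim\gamma$ and the weights. Put $K=\lceil\log^2d\rceil$.

*Degrees $m\le K$.* Let $\Omega=\{X:|h(X)|\ge\sqrt d/4\}$. On the event of Lemma B.1(1), for any unit vector $v$, the function $v\cdot\Phi_m(\hat h)$ is $\Lambda/\sqrt d$-Lipschitz on $\Omega$. Extend it to $\mathbb R^d$ with the same constant and with values in $[-1,1]$. The Gaussian Poincaré inequality then bounds the variance of the original function by $\Lambda/d+8\nu_y(\Omega^c)$. The last term has negligible mean, by Lemma B.1(2).

*Degrees $m>K$.* The operator norm is at most the $L^2(\nu_y\otimes\nu_y)$ norm of the kernel $\Phi_m(\hat h(X))\cdot\Phi_m(\hat h(X'))$. Laplace's formula states that $G_m(\rho)=\mathbb E(\rho+i\sqrt{1-\rho^2}\,\zeta)^m$, where $\zeta$ is a coordinate of a uniform point of $\mathbb S^{r-2}$. Thus

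$$|G_m(\rho)|\le\big((1+\rho^2)/2\big)^{m/2}+\mathbb P(\zeta^2>1/2).$$

This is negligible when the directions of $X,X'$ form an $\ell$-good pair, uniformly in $m>K$. After averaging over $y$, the points $X,X'$ are standard Gaussians with correlation $t^2\le\frac14$. Their directions are therefore good w.o.p. This proves the claim.

Now apply Minkowski's inequality to (6), then Cauchy–Schwarz in $y$. Since $\int T_t(|e|^2)\,d\gamma\le N$, we obtain

$$\sup_{|t|\le1/2}\|C_t\|_*\le\Lambda\sqrt{rN/d}.$$

**Step 2: one coefficient.** Truncating $\sum_mt^mR_m$ at degree $K$ changes it by a negligible amount. Apply the Markov brothers' inequality $k$ times to the truncation; by duality it holds in any normed space. It gives

$$\|R_k\|_*\le(2K^2)^k\,\Lambda\sqrt{rN/d}.$$

The matrix $R_k$ is a polynomial in $y$ of degree at most $k$. Gaussian hypercontractivity gives $\|R_k\|_{L^2(\gamma)}\le3^k\|R_k\|_{L^1(\gamma)}$. Hence

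$$\mathbb E\|R_k\|_{L^2(\gamma)}^2\le\Lambda rN/d .\tag{7}$$

**Step 3: return to the sphere.** For $Y\in\mathcal H_k$, the harmonic polynomial $\tilde Y(X)=|X|^kY(X/|X|)$ lies in the $k$-th chaos. Define $\Pi:L^2(\gamma)\to\mathcal H_k$ by

$$\langle\Pi F,Y\rangle=\mathbb E_\gamma[F\tilde Y]\big/\mathbb E_\gamma|X|^k .$$

Its norm is bounded in terms of $k$ alone. If $F$ is homogeneous of degree $0$, then $\Pi Q_kF=\Pi F=P_kF$.

Set $S_\ell=\Pi\operatorname{span}_{i,a,j}\{Q_iu_a\cdot Q_{k-i}e_j\}$, which satisfies the stated dimension bound. The distance from $P_k(u_ae_j)$ to $S_\ell$ is at most $\|\Pi(R_k)_{aj}\|$. Now (7) finishes the proof. □

## E Proof of Proposition 5.3

*Proof sketch.* The input coordinates and a constant can be read linearly from each bottleneck. The features of layer $L-1$ supply up to $q$ factors of the monomial. The backward field supplies up to $p$ more.

*Proof.* Moments are taken over $x$ and the weights. Write $F\approx F'$ if $F-F'\to0$ in every $L^m$, and $F\lesssim b$ if every $L^m$ norm of $F$ is $O(b)$. Put $\xi_i=\sqrt d\,x_i\lesssim1$. All variables below have polynomially bounded moments, so we may ignore the negligible events $|h^\ell(x)|<1/2$, $\ell<L$.

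**Step 1: sampling a product.** Let $v_1,\dots,v_s$ depend only on the layers before $\ell$, and write $\hat h=\hat h^{\ell-1}$. With $v=\sum_it_iv_i$, define the Wick product

$$\Gamma(w)=\partial_{t_1}\cdots\partial_{t_s}\,e^{w\cdot v-|v|^2/2}\,\big|_{t=0}.$$

Its $L^m$ norms in $w$ are $O(\prod_i|v_i|)$. For $\varphi\in\{\sigma,\sigma'\}$, shifting the Gaussian gives

$$\mathbb E_w[\Gamma(w)\varphi(w\cdot\hat h)]=\varphi_s\prod_i(v_i\cdot\hat h),\qquad\varphi_s=\frac{d^s}{dt^s}\,\mathbb E\varphi(Z+t)\Big|_{t=0},$$

where $Z$ is standard normal. The second derivative of $\mathbb E\sigma(Z+t)$ is the normal density. It follows that $\sigma_s\ne0$ for $s=1$ and for even $s$, and that $\sigma'_s\ne0$ for odd $s$.

In these cases put $\Gamma_j=\Gamma(w_j^\ell)/\varphi_s$. If $\prod_i|v_i|\lesssim d^{n/2}$, then $\Gamma_j\lesssim d^{n/2}$, and the Marcinkiewicz–Zygmund inequality gives

$$\frac1N\sum_j\Gamma_j\,\varphi(w_j^\ell\cdot\hat h)-\prod_i(v_i\cdot\hat h)\ \lesssim\ \sqrt{d^n/N}.\tag{8}$$

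**Step 2: crossing a bottleneck.** We claim that for $1\le\ell<L$ there are vectors $v_0^\ell,\dots,v_k^\ell$, depending on layers $1,\dots,\ell$, with

$$v_0^\ell\cdot\hat h^\ell\approx1,\quad|v_0^\ell|\lesssim1,\qquad v_i^\ell\cdot\hat h^\ell\approx\xi_i,\quad|v_i^\ell|\lesssim\sqrt d\quad(1\le i\le k).$$

For $i\ge1$, start the induction with $v_i^0$ equal to $\sqrt d$ times the $i$-th basis vector. Apply (8) with $\varphi=\sigma$, taking $s=n=0$ for the constant and $s=n=1$ for $\xi_i$. Since $|h^{\ell-1}|\approx1$, the average $N^{-1}\sum_j\Gamma_j\psi_j^\ell$ approximates the required function.

Set $v=(2Nr)^{-1/2}\sum_j\Gamma_ja_j^\ell$, so that $|v|\lesssim d^{n/2}$. Given $x$, the lower layers and the $w_j^\ell$, the number $v\cdot h^\ell$ is an average of $r$ independent products of two Gaussians. Its mean is $N^{-1}\sum_j\Gamma_j\psi_j^\ell$. Its fluctuation is $\lesssim\sqrt{d^n/r}$, which tends to $0$ because $\alpha>1$. Dividing by $|h^\ell|\approx1$ proves the claim.

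**Step 3: the forward factor.** Write $k=n+n'$ with $0\le n\le q$ and $0\le n'\le p$. Apply (8) in layer $L-1$, with $\varphi=\sigma$ and the vectors $v_1^{L-2},\dots,v_n^{L-2}$. Append $v_0^{L-2}$ if needed to make $s$ even; this vector exists because $L\ge3$. Since $d^q/N\to0$, we obtain $\Psi\in V_{L-1}$ with $\Psi\approx\xi_1\cdots\xi_n$.

**Step 4: the backward factor.** Apply (8) in layer $L$, with $\varphi=\sigma'$ and the vectors $v_{n+1}^{L-1},\dots,v_k^{L-1}$. Append $v_0^{L-1}$ if needed to make $s$ odd. Drop the index $L$ from the weights, write $z_j=w_j\cdot\hat h^{L-1}$, and set $v=(2N)^{-1/2}r^{-1}\sum_ja_j\Gamma_jw_j$. Then

$$v\cdot u^{L-1}=\frac1{Nr}\sum_{i,j}a_ia_j\,\Gamma_i\,\sigma'(z_j)\,(w_i\cdot w_j).$$

This is a Gaussian quadratic form in the $a_j$. Its conditional mean is $N^{-1}\sum_j\Gamma_j\sigma'(z_j)|w_j|^2/r$. Replacing $|w_j|^2/r$ by $1$ costs $\lesssim\sqrt{d^{n'}/r}$. The fluctuation around the mean is controlled by the Frobenius norm of the form, which is

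$$\lesssim\frac{1}{Nr}\sqrt{d^{n'}(N^2r+Nr^2)}\lesssim\sqrt{d^{n'}/r}.$$

Since $d^p/r\to0$, (8) gives $v\cdot u^{L-1}\approx\xi_{n+1}\cdots\xi_k$.

Finally, take $H^{L-1}=v\Psi$ in (2) and set all other perturbations to zero. The resulting element of $\mathcal T$ is $(v\cdot u^{L-1})\Psi\approx\xi_1\cdots\xi_k$. □
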